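# A simpler primal-dual approximation algorithm for the *k*-means problem with penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of the $k$-means problem with penalties consists of $n$ clients in $\mathbb R^\ell$, a penalty for each client, and an integer $k$. At most $k$ centers are opened, and each client pays the smaller of its penalty and its squared distance to the nearest center. Ren, Xu, Du and Li (2022) showed how to find, in time $n^{O(\varepsilon^{-1}\log n)}$, a solution whose cost is at most $6.357+\varepsilon$ times the value of the standard linear program. We give a short, self-contained proof of this theorem, with ratio $6.3$ and $n^{O(\log n)}$ polynomial-time iterations. The dual solutions are obtained by maximizing one concave function, and the centers are kept in a first-in, first-out queue of length $k$.

**Keywords:** $k$-means problem with penalties; linear program; approximation algorithm; primal-dual method

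## 1. Introduction

Clustering is a basic task of unsupervised learning, and the $k$-means problem is its best-known formulation. Given $n$ points in Euclidean space, one looks for $k$ centers that minimize the sum of squared distances from the points to their nearest centers.

The problem is NP-hard (Aloise et al., 2009). Kanungo et al. (2004) obtained the ratio $9+\varepsilon$ by local search. Ahmadian et al. (2017) reached $6.357+\varepsilon$ with the primal-dual method of Jain and Vazirani (2001). Their bound was refined to $6.129+\varepsilon$ by Grandoni et al. (2022) and to $5.912+\varepsilon$ by Cohen-Addad et al. (2022). More recently, Anand et al. (2026) obtained $3+\ln2+\varepsilon$ by dual fitting, and Byrka et al. (2026) obtained $11/3+\varepsilon$ by iterative rounding. These last two algorithms first open more than $k$ centers. They return to $k$ centers by separate arguments, which compare the cost with the integral optimum.

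In the variant with penalties, a client may remain unserved at a given price. Charikar et al. (2001) handled penalties in facility location by capping the dual variables. For $k$-means with penalties, Zhang et al. (2019) gave the ratio $25+\varepsilon$, and Feng et al. (2019) gave $19.849+\varepsilon$. Ren et al. (2022, Theorem 1) then proved the ratio $6.357+\varepsilon$, relative to the linear program, in quasi-polynomial time.

The proof of Ren et al. adapts the quasi-polynomial algorithm of Ahmadian et al. (2017), and it is the simplest earlier proof we know. It first reduces to instances with polynomially bounded distances. It then raises the opening price slowly, repairing the dual solution by a continuous process of increases and decreases. An induction over buckets of dual values shows that consecutive dual solutions are close. Finally, it interpolates between consecutive conflict graphs until a maximal independent set has size exactly $k$.

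Our contribution is a proof of the same theorem in which these steps are replaced by two observations.

1. **The dual path can be made of straight segments.** The property needed from a dual solution follows, by a single exchange, from its nearly maximizing a concave function. Convex combinations preserve near-maximality. We can therefore join consecutive maximizers by segments, and we never have to prove that they are close.
2. **The oldest center can always be discarded.** If the dual solution moves slowly, a facility that is paid for now remains almost paid for during the next $k$ steps. It suffices to insert one facility per step and keep the last $k$. No conflict graph or maximal independent set is needed.

Several ingredients come from earlier work. Varying the price continuously goes back to Archer et al. (2003). The slow sweep, the idea of raising small dual values at the expense of large ones, and the geometric inequality in Lemma 3 are due to Ahmadian et al. (2017). We use that inequality in the sharper form of Grandoni et al. (2022), which is the sole reason our ratio is below $6.357$. Steep concave utilities are a standard approximation to max-min fairness (Mo and Walrand, 2000). To our knowledge, their use for the dual path and the queue rule are new. The only outside result the proof relies on is that linear programs can be solved in polynomial time.

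### 1.1 Organization

Section 2 introduces the linear program and the parameters. Section 3 constructs the dual path and shows how it supplies new facilities. Section 4 presents the algorithm and its analysis, and Section 5 closes with a discussion.

## 2. Preliminaries

We work with a finite set of candidate centers. Corollary 1 treats centers chosen anywhere in $\mathbb R^\ell$.

**Definition 1.** *(The discrete $k$-means problem with penalties) The input is a set $\mathcal D$ of $n$ clients and a finite nonempty set $\mathcal F$ of facilities in $\mathbb Q^\ell$, rational penalties $p_j\ge0$, and an integer $k\ge1$. Let $d$ be the Euclidean distance, let $c=d^2$, and let $c(x,S)=\min_{i\in S}c(x,i)$, with $c(x,\emptyset)=\infty$. The task is to find $S\subseteq\mathcal F$ with $|S|\le k$ that minimizes*
$$\mathrm{cost}(S)=\sum_{j\in\mathcal D}\min\{p_j,c(j,S)\}.$$
*The penalized clients are those with $p_j<c(j,S)$.*

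Let $\mathrm{OPT}_k$ be the optimal value of the standard relaxation
$$
\begin{aligned}
\min\quad&\sum_{i\in\mathcal F}\sum_{j\in\mathcal D}c(j,i)x_{ij}+\sum_{j\in\mathcal D}p_jr_j\\
\text{s.t.}\quad&\sum_{i\in\mathcal F}x_{ij}+r_j\ge1&&\forall j\in\mathcal D,\\
&x_{ij}\le y_i&&\forall i\in\mathcal F,\ j\in\mathcal D,\\
&\sum_{i\in\mathcal F}y_i\le k,\qquad x,y,r\ge0.
\end{aligned}
$$
Write $[x]^+=\max\{x,0\}$. The dual solutions at price $\lambda\ge0$ form the nonempty polytope
$$P(\lambda)=\Big\{\alpha\in\mathbb R^{\mathcal D}:\ 0\le\alpha\le p,\quad\sum_{j\in\mathcal D}[\alpha_j-c(j,i)]^+\le\lambda\ \ \forall i\in\mathcal F\Big\}.$$
For $\alpha\in P(\lambda)$ and an optimal $(x,y,r)$, we have the weak duality bound
$$\sum_j\alpha_j\le\sum_{i,j}x_{ij}\alpha_j+\sum_jr_jp_j\le\mathrm{OPT}_k+\sum_iy_i\sum_j[\alpha_j-c(j,i)]^+\le\mathrm{OPT}_k+k\lambda.\tag{1}$$

Two cases are immediate. If $k\ge n$, opening a nearest facility for every client costs at most $\mathrm{OPT}_k$. If $\mathrm{OPT}_k=0$, every client with $p_j>0$ has $y$-mass at least $1$ at its own location. There are at most $k$ such locations, and opening a facility at each gives cost $0$.

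We therefore assume $k<n$ and $\mathrm{OPT}_k>0$. After solving the relaxation, we multiply $c$ and $p$ by a common factor so that
$$\mathrm{OPT}_k=1000n.$$

The constants $\rho=25/4$, $\delta=11/5$ and $\theta=45/44$ satisfy
$$\delta\theta=(\sqrt\rho-1)^2,\qquad\delta\Big(1-\frac1{2\rho}\Big)\ge2.\tag{2}$$
We also set
$$\Lambda=2000n,\qquad M=4000n^2,\qquad q=\lceil\log_\theta(2n)\rceil,\qquad\eta=M^{-q-1},\qquad\sigma=M^{-q-3}.$$
Prices will lie in $[0,\Lambda]$. For these prices, (1) gives
$$\|\alpha\|_1\le M-2\qquad\forall\alpha\in P(\lambda).\tag{3}$$

## 3. The Dual Path Algorithm and Its Main Properties

This section describes two procedures, one that builds the dual path (DP) and one that finds a new facility (NF).

Let $u:[0,\infty)\to\mathbb R$ be the continuous function with $u(0)=0$ and slope $b^{-q}$ on $[b-1,b]$ for $b=1,2,\dots$. It is increasing and concave, and at every non-integer $x>0$,
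$$(x+1)^{-q}\le u'(x)\le\min\{1,x^{-q}\}.\tag{4}$$
Define $U(\alpha)=\sum_{j\in\mathcal D}u(\alpha_j)$.

> **Algorithm 1** DP
>
> **Step 1** For each grid point $\mu\in\{0,\eta,2\eta,\dots,\Lambda\}$, fix a maximizer $\alpha^\mu$ of $U$ over $P(\mu)$.
>
> **Step 2** For $\lambda$ between consecutive grid points, define $\alpha^\lambda$ by linear interpolation.

**Lemma 1.** *For all $\lambda,\lambda'\in[0,\Lambda]$:*

*(a) $\alpha^\lambda\in P(\lambda)$;*

*(b) $U(\beta)\le U(\alpha^\lambda)+n\eta$ for every $\beta\in P(\lambda)$;*

*(c) if $|\lambda-\lambda'|\le k\sigma$, then $\|\alpha^\lambda-\alpha^{\lambda'}\|_1\le1$.*

*Proof.* Part (a) holds because the constraints defining $P(\lambda)$ are jointly convex in $(\alpha,\lambda)$.

For (b), let $\mu$ and $\mu+\eta$ be grid points with $\mu\le\lambda\le\mu+\eta$. Since $P(\mu)\subseteq P(\mu+\eta)$, we have $U(\alpha^{\mu+\eta})\ge U(\alpha^\mu)$. Concavity then gives $U(\alpha^\lambda)\ge U(\alpha^\mu)$. Put $\beta'_j=[\beta_j-\eta]^+$. In passing from $\beta$ to $\beta'$, the sum in each facility constraint either becomes zero or drops by at least $\eta$. Hence $\beta'\in P(\mu)$. As $u$ has slope at most $1$,
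$$U(\beta)\le U(\beta')+n\eta\le U(\alpha^\mu)+n\eta\le U(\alpha^\lambda)+n\eta.$$

For (c), each segment of the path has $\ell_1$-length at most $2M$ by (3). Thus $\|\alpha^\lambda-\alpha^{\lambda'}\|_1\le(2M/\eta)k\sigma=2k/M\le1$. □

Call a client $j$ *far* from a set $S\subseteq\mathcal F$ at price $\lambda$ if
$$\min\{p_j,c(j,S)\}>\rho(\alpha^\lambda_j+4).$$
Given a far client, we raise its dual value and lower all sufficiently larger values. This must violate some facility constraint. The next lemma shows that the violated facility is almost paid for and lies well away from $S$.

> **Algorithm 2** NF$(\lambda,j)$
>
> **Step 1** Set $\alpha=\alpha^\lambda$, $a=\alpha_j+4$ and $H=\{v\in\mathcal D:\alpha_v+1>\theta a\}$. Note that $j\notin H$.
>
> **Step 2** Form $\alpha'$ from $\alpha$ by adding $1$ to $\alpha_j$ and subtracting $1$ from $\alpha_v$ for every $v\in H$.
>
> **Step 3** Return a facility $i$ with $\sum_{v\in\mathcal D}[\alpha'_v-c(v,i)]^+>\lambda$, together with $N=\{v\in\mathcal D:\alpha'_v>c(v,i)\}$.

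**Lemma 2.** *Suppose that $j$ is far from $S$ at price $\lambda\in[0,\Lambda]$. Then the facility required in Step 3 exists, and the output $(i,N)$ satisfies*
$$\sum_{v\in N}\big(\alpha^\lambda_v-c(v,i)\big)\ge\lambda-1,\tag{5}$$
$$c(i,S)\ge\delta(\alpha^\lambda_v+1)\qquad\forall v\in N.\tag{6}$$

*Proof.* Since $j$ is far, $\alpha'_j\le p_j$. For $v\in H$, we have $\alpha'_v>\theta a-2\ge\theta(\alpha_j+2)>0$. Thus $0\le\alpha'\le p$. Using (4), then $\theta^q\ge2n$ and (3), we obtain
$$U(\alpha')-U(\alpha)\ge(\alpha_j+2)^{-q}-n\big(\theta(\alpha_j+2)\big)^{-q}\ge\tfrac12M^{-q}>n\eta.$$
By Lemma 1(b), $\alpha'\notin P(\lambda)$. Hence $\alpha'$ violates the constraint of some facility $i$.

In passing from $\alpha$ to $\alpha'$, the sum in this constraint rises from at most $\lambda$ to more than $\lambda$. Only the term of $j$ can increase, and it increases by at most $1$. This has two consequences.

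- The term of $j$ does increase, so $c(j,i)<\alpha_j+1<a$.
- No term decreases by a full unit. The term of a client in $N\cap H$ would do so, and therefore $N\cap H=\emptyset$.

Inequality (5) follows from $\sum_{v\in N}(\alpha'_v-c(v,i))>\lambda$, since only one coordinate was raised, and only by $1$. For (6), we may assume $S\ne\emptyset$. The triangle inequality gives
$$d(i,S)\ge d(j,S)-d(j,i)>(\sqrt\rho-1)\sqrt a.$$
By (2), $c(i,S)>\delta\theta a$. Finally, $\theta a\ge\alpha_v+1$ for every $v\in N$, because $v\notin H$. □

## 4. The Quasi-Polynomial Algorithm and the Main Results

The algorithm raises the price in steps of $\sigma$. As long as some client is far, it inserts a facility and keeps only the $k$ most recent ones.

> **Algorithm 3** Queue
>
> For $t=0,1,2,\dots$, do the following.
>
> **Step 1** Set $\lambda_t=t\sigma$ and $S_t=\{i_s:\max\{0,t-k\}\le s<t\}$.
>
> **Step 2** If no client is far from $S_t$ at price $\lambda_t$, output $S_t$ and stop.
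>
> **Step 3** Otherwise, choose such a client $j$ and set $(i_t,N_t)=\mathrm{NF}(\lambda_t,j)$.

### 4.1 Approximation ratio analysis

A client may belong to several of the sets $N_s$. The following inequality (Ahmadian et al., 2017; Grandoni et al., 2022) shows that it can afford to pay for several well-separated facilities.

**Lemma 3.** *Let $a\ge0$ and $h\ge1$, and let $z_1,\dots,z_h\in\mathbb R^\ell$ satisfy $c(z_s,z_{s'})\ge\delta a$ whenever $s\ne s'$. Then, for every $v\in\mathbb R^\ell$,*
$$\frac1\rho\min_sc(v,z_s)+\sum_{s=1}^h\big(a-c(v,z_s)\big)\le a.$$

*Proof.* Put $C=\sum_sc(v,z_s)$. The minimum is at most $C/h$, so the left-hand side is at most $ha-\big(1-\frac1{h\rho}\big)C$. This settles $h=1$. For $h\ge2$, use
$$hC=\sum_{s<s'}\|z_s-z_{s'}\|^2+\Big\|\sum_s(z_s-v)\Big\|^2\ge\frac{h(h-1)}2\,\delta a.$$
Together with (2), this gives $\big(1-\frac1{h\rho}\big)C\ge\big(1-\frac1{2\rho}\big)\frac\delta2(h-1)a\ge(h-1)a$. □

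The next lemma will be applied twice: to $k+1$ insertions to prove termination, and to the final queue to bound the cost.

**Lemma 4.** *Suppose that Algorithm 3 reaches iteration $t$ and that $\lambda_t\le\Lambda$. Let $T\subseteq\{t-k,\dots,t\}$ be a set of iterations in which Step 3 is executed. Put $\alpha=\alpha^{\lambda_t}$, $S=\{i_s:s\in T\}$ and $N=\bigcup_{s\in T}N_s$. Then*
$$|T|(\lambda_t-3)+\frac1\rho\sum_{v\in N}c(v,S)\le\sum_{v\in N}\alpha_v.$$

*Proof.* For $s\in T$, we have $\lambda_t-\lambda_s\le k\sigma\le1$, and $\|\alpha-\alpha^{\lambda_s}\|_1\le1$ by Lemma 1(c). Hence (5) gives
$$\sum_{v\in N_s}\big(\alpha_v-c(v,i_s)\big)\ge\lambda_s-2\ge\lambda_t-3.\tag{7}$$
If $s<s'$ both lie in $T$, then $s'-s\le k$, so $i_s\in S_{s'}$. By (6),
$$c(i_s,i_{s'})\ge\delta\big(\alpha_v^{\lambda_{s'}}+1\big)\ge\delta\alpha_v\qquad\forall v\in N_{s'}.$$
Thus, for each $v\in N$, Lemma 3 applies with $a=\alpha_v$ to the facilities $i_s$ with $s\in T$ and $v\in N_s$. It yields
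$$\frac{c(v,S)}\rho+\sum_{s\in T:\,v\in N_s}\big(\alpha_v-c(v,i_s)\big)\le\alpha_v.$$
Summing over $v\in N$ and using (7) completes the proof. □

**Lemma 5.** *Every iteration $t$ reached by Algorithm 3 has $\lambda_t\le\Lambda$. In particular, the algorithm is well defined and stops.*

*Proof.* We use induction, starting from $\lambda_0=0$. Suppose that $\lambda_t\le\Lambda$ and that iteration $t$ executes Step 3. If $t<k$, then $\lambda_t\le1$. Otherwise, Lemma 4 with $T=\{t-k,\dots,t\}$, followed by (1), gives
$$(k+1)(\lambda_t-3)\le\mathrm{OPT}_k+k\lambda_t.$$
So $\lambda_t\le\mathrm{OPT}_k+3(k+1)\le1003n$. In both cases $\lambda_{t+1}\le\Lambda$. □

**Theorem 1.** *Algorithm 3 returns a set $S$ of at most $k$ facilities with*
$$\sum_{j\in\mathcal D}\min\{p_j,c(j,S)\}\le6.3\cdot\mathrm{OPT}_k.$$

*Proof.* Let $t$ be the last iteration, so that $S=S_t$ and $|S|\le k$. Take $T=\{s:\max\{0,t-k\}\le s<t\}$, and let $\alpha$ and $N$ be as in Lemma 4. Either $|T|=k$, or $|T|<k$ and $\lambda_t\le1$. In both cases $|T|(\lambda_t-3)\ge k(\lambda_t-3)$.

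No client is far from $S$. Combining this with Lemma 4 and then (1), we get
$$
\begin{aligned}
\frac{\mathrm{cost}(S)}\rho&\le\frac1\rho\sum_{v\in N}c(v,S)+\sum_{v\in\mathcal D\setminus N}(\alpha_v+4)\\
&\le\sum_{v\in\mathcal D}\alpha_v-k(\lambda_t-3)+4n\\
&\le\mathrm{OPT}_k+7n=1.007\cdot\mathrm{OPT}_k.
\end{aligned}
$$
Since $1.007\rho<6.3$, the theorem follows. □

### 4.2 Algorithm running time analysis

Maximizing $U$ over $P(\mu)$ is a linear program of polynomial size. By (3), we may write $\alpha_j=\sum_{b=1}^Mw_{jb}$ with $0\le w_{jb}\le1$ and maximize $\sum_{j,b}b^{-q}w_{jb}$. The coefficients decrease with $b$, so this objective equals $U(\alpha)$ at an optimum. The facility constraints become $\beta_{ij}\ge\alpha_j-c(j,i)$, $\beta_{ij}\ge0$ and $\sum_j\beta_{ij}\le\mu$. The numbers $b^{-q}$, $\mu$ and $\lambda_t$ have $O(\log^2n)$ bits.

An iteration of Algorithm 3 needs at most two of these maximizers, and its remaining work is polynomial. By Lemma 5, the number of iterations is at most
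$$\Lambda/\sigma+1\le M^{q+4}=n^{O(\log n)}.$$
The algorithm is therefore deterministic and runs in time $n^{O(\log n)}$ times a polynomial in the input length. Together with Theorem 1, this implies the theorem of Ren et al. (2022), including its running time, for every fixed $\varepsilon>0$.

**Corollary 1.** *If centers may be placed anywhere in $\mathbb R^\ell$, the $k$-means problem with penalties has a $6.357$-approximation algorithm with the same time bound.*

*Proof.* We use the sampling argument of Inaba et al. (1994). Let $\mathcal F$ consist of the averages of all $125$-tuples of clients, with repetition allowed. Consider a nonempty cluster $K$ of served clients in an optimal solution, with centroid $g$. If $z$ is the average of $125$ independent uniform samples from $K$, then
$$\mathbb E\sum_{j\in K}c(j,z)=\sum_{j\in K}c(j,g)+|K|\,\mathbb E\|z-g\|^2=\Big(1+\frac1{125}\Big)\sum_{j\in K}c(j,g).$$
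The centroid is the best center for $K$, so restricting the centers to $\mathcal F$ increases the optimum by a factor of at most $1.008$. Now apply Theorem 1, noting that $|\mathcal F|\le n^{125}$ and $6.3\cdot1.008<6.357$. □

## 5. Discussion

We have derived the guarantee for $k$-means with penalties from one exchange argument and one accounting inequality. Penalties enter only through the bounds $\alpha_j\le p_j$ and the definition of a far client. In the discrete problem, Euclidean geometry beyond the triangle inequality is used only in Lemma 3.

The algorithm was designed for ease of proof. Unlike its predecessors it calls a linear programming solver, and its constants have not been optimized. Its running time is quasi-polynomial because the step size must be smaller than $M^{-q}$, the least relevant slope of $u$. Ren et al. (2022) suggested that polynomial time should be attainable with the same ratio, and the present argument does not settle that question.

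## References

Ahmadian, S., Norouzi-Fard, A., Svensson, O. and Ward, J. (2017). Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms. In: *Proceedings of FOCS*, 61–72.

Aloise, D., Deshpande, A., Hansen, P. and Popat, P. (2009). NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning* **75** 245–248.

Anand, A., Charikar, M., Cohen-Addad, V., Gao, R., Grandoni, F., Lee, E., Sharma, A. and van Wijland, E. (2026). Spectral dual fitting for $k$-means. arXiv:2607.14654.

Archer, A., Rajagopalan, R. and Shmoys, D. B. (2003). Lagrangian relaxation for the $k$-median problem: new insights and continuity properties. In: *Proceedings of ESA*, 31–42.

Byrka, J., Guo, Y., Hu, Y. S., Li, S., Shin, Y., Vajanopath, P., Wan, C. and Wang, Z. (2026). Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229.

Charikar, M., Khuller, S., Mount, D. M. and Narasimhan, G. (2001). Algorithms for facility location problems with outliers. In: *Proceedings of SODA*, 642–651.

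Cohen-Addad, V., Esfandiari, H., Mirrokni, V. and Narayanan, S. (2022). Improved approximations for Euclidean $k$-means and $k$-median, via nested quasi-independent sets. In: *Proceedings of STOC*. arXiv:2204.04828.

Feng, Q., Zhang, Z., Shi, F. and Wang, J. (2019). An improved approximation algorithm for the $k$-means problem with penalties. In: *Proceedings of FAW*, 170–181.

Grandoni, F., Ostrovsky, R., Rabani, Y., Schulman, L. J. and Venkat, R. (2022). A refined approximation for Euclidean $k$-means. *Information Processing Letters* **176** 106251. arXiv:2107.07358.

Inaba, M., Katoh, N. and Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In: *Proceedings of SoCG*, 332–339.

Jain, K. and Vazirani, V. V. (2001). Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM* **48** 274–296.

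Kanungo, T., Mount, D. M., Netanyahu, N. S., Piatko, C. D., Silverman, R. and Wu, A. Y. (2004). A local search approximation algorithm for $k$-means clustering. *Computational Geometry* **28** 89–112.

Mo, J. and Walrand, J. (2000). Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking* **8** 556–567.

Ren, C., Xu, D., Du, D. and Li, M. (2022). An improved primal-dual approximation algorithm for the $k$-means problem with penalties. *Mathematical Structures in Computer Science* **32** 151–163.

Zhang, D., Hao, C., Wu, C., Xu, D. and Zhang, Z. (2019). Local search approximation algorithms for the $k$-means problem with penalties. *Journal of Combinatorial Optimization* **37** 439–453.
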